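\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\J}{\mathcal J}

\title{\large The optimal cost exponent for partial stabilization\\ of nonholonomic systems under uniform H\"older bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the control effort needed to stabilize a part $y$ of the state of a driftless system, uniformly in the remaining unbounded variables. The $y$-components of the control vector fields and of their first-order Lie brackets are assumed to satisfy a uniform rank condition; the former have bounded Lie derivatives, and the latter are uniformly continuous. The vector fields are of class $C^2$, bounded, and uniformly H\"older with exponent $\beta$. For $\beta>1/2$, the worst-case $L^1$-cost of removing a small error $\sigma$ is $\sigma^\mu$ up to logarithmic factors, where $\mu=\min\{1/2,\ \beta^2/(1-\beta+\beta^2)\}$. For $\beta\le1/2$, the cost can be infinite. The oscillating feedback laws of Grushkovskaya and Zuyev stabilize all systems of this class if and only if $\beta>(\sqrt5-1)/2$. The lower bounds are given by explicit examples with two inputs and at most five states.
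\end{abstract}

\section{Introduction}
A nonholonomic system can often be stabilized with respect to some of its variables by using fewer Lie brackets than the whole state would require. A general result of this kind was obtained by Grushkovskaya and Zuyev~\cite{GZ20}, who extended the control design of~\cite{Z16,GZ18}. They split the state as $x=(y,z)$ and impose a rank condition only on the $y$-components of the control vector fields and their first-order brackets. Their time-periodic feedback has magnitude of order $\sqrt{\|y\|}$ and, for driftless systems, makes $y$ decay exponentially.

Since the free variables $z$ range over an unbounded set, all estimates have to be uniform in $z$, and smoothness alone does not provide this. The proof in~\cite{GZ20} uses uniform bounds for the vector fields, for their Lipschitz constants, and for the third-order terms of the Chen--Fliess series. These bounds hold in the examples of that paper, but they do not follow from the assumptions listed there. We ask how much uniform regularity the projected rank condition really needs, and how the control effort grows when less is available.

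Controllability under low regularity has been studied extensively for the whole state. The commutator formula for Lipschitz vector fields was proved in~\cite{RS07}. Ball-box and Chow--Rashevskii theorems with bounded measurable brackets of the highest order were established in~\cite{MM,FGR}. The paper~\cite{Tu} treats a class of non-differentiable distributions of corank one, and~\cite{KST} deals with Sobolev vector fields. Frobenius-type theorems with H\"older data can be found in~\cite{ST22}. To our knowledge, none of these results covers the situation in which only a projection of the brackets is under control.

The contribution of this paper is a complete list of the cost exponents in the H\"older scale. Let the vector fields be uniformly $\beta$-H\"older and satisfy the other conditions of Assumption~\ref{as} below, and put
$$
\beta_*=\frac{\sqrt5-1}{2}=0.618\ldots
$$
For driftless systems, the results are as follows.
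\begin{center}
\begin{tabular}{c|c|c}
regularity & worst-case cost of an error $\sigma$ & controls of~\cite{GZ20}\\ \hline
$\beta_*<\beta\le1$ & $\sigma^{1/2}$ & always work\\
$1/2<\beta\le\beta_*$ & $\sigma^{\beta^2/(1-\beta+\beta^2)}$, up to logarithms & can fail\\
$0<\beta\le1/2$ & $\infty$ & can fail
\end{tabular}
\end{center}
Thus the exponent takes every value in $(1/3,1/2]$, although only first-order brackets are involved. The results are stated in Section~2. The upper bounds are proved in Sections~3 and~4, and the examples giving the lower bounds are constructed in Section~5.

\medskip
{\it Basic notations.}

$\|\cdot\|$ -- the Euclidean norm; $|u|=\sum_k|u_k|$ for a control value $u\in\R^m$;

$P$ -- the projection $(y,z)\mapsto y$;

$D_R=\{(y,z):\|y\|\le R\}$ -- the tube of radius $R$;

$w^\perp=(-w_2,w_1)^\top$ for $w\in\R^2$;

$L_fg=\frac{\partial g}{\partial x}f$ -- the Lie derivative; $[f,g]=L_fg-L_gf$ -- the Lie bracket;

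$A\asymp B$ -- the ratio $A/B$ lies between two positive constants.

\section{Main Results}
\subsection{Problem statement}
We study the system
\begin{equation}\label{sys}
\dot x=f_0(t,x)+\sum_{k=1}^m f_k(x)u_k,\qquad x=(y,z)\in\R^{n_1}\times\R^{n_2}=\R^n,
\end{equation}
where $f_1,\dots,f_m\in C^2(\R^n;\R^n)$. The target set is $\{y=0\}$, and $f_0=0$ unless stated otherwise. Put
$$
g_k=Pf_k,\qquad b_{ij}=P[f_i,f_j]=L_{f_i}g_j-L_{f_j}g_i .
$$
Given $S_1\subseteq\{1,\dots,m\}$ and $S_2\subseteq\{1,\dots,m\}^2$ with $n_1$ elements in total, let $\mathcal F(x)$ be the square matrix with columns $g_i(x)$, $i\in S_1$, and $b_{ij}(x)$, $(i,j)\in S_2$.

\begin{assumption}[with exponent $\beta\le1$]\label{as}
On every tube $D_R$, for all $i,j=\overline{1,m}$:
\begin{itemize}
\item[H1] the matrix $\mathcal F$ is invertible and $\mathcal F^{-1}$ is bounded;
\item[H2] $L_{f_i}g_j$ is bounded and $b_{ij}$ is uniformly continuous;
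\item[H3] $f_i$ is bounded and $\|f_i(x)-f_i(x')\|\le M_R\|x-x'\|^\beta$ with some constant $M_R$.
\end{itemize}
\end{assumption}

For $f_0=0$, these conditions imply the rank condition and the assumptions A1--A4 of~\cite{GZ20}, with $y$ in any ball and $z\in\R^{n_2}$. No bound is imposed on the $z$-components of the brackets.

Let $J(x^0)$ be the infimum of $\int_0^\infty|u(t)|\,dt$ over all controls for which the solution of the driftless system with $x(0)=x^0$ satisfies $y(t)\to0$, with $\inf\emptyset=\infty$. The \emph{cost of partial stabilization} is
$$
\J(\sigma)=\sup_{x^0\in D_\sigma}J(x^0).
$$
\begin{problem}
For each $\beta$, find the supremum $\mu^*(\beta)$ of all $\mu$ such that $\J(\sigma)=O(\sigma^\mu)$ as $\sigma\to0$ for every driftless system satisfying Assumption~\ref{as}.
\end{problem}

As in~\cite{GZ20}, the \emph{$\pi_\varepsilon$-solution} for a feedback $v(t,x)$ is obtained by applying the control $u(t)=v(t,x(j\varepsilon))$ on each interval $[j\varepsilon,(j+1)\varepsilon)$, $j=0,1,\dots$

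\subsection{Partially stabilizing control laws}
Let $e_1,\dots,e_m$ be the standard basis of $\R^m$. The feedback of~\cite{GZ20} is
\begin{equation}\label{cont}
u^\varepsilon=\sum_{i\in S_1}a_ie_i+\sum_{(i,j)\in S_2}2\sqrt{\frac{\pi\kappa_{ij}|a_{ij}|}{\varepsilon}}
\Big(e_i\cos\frac{2\pi\kappa_{ij}t}{\varepsilon}+{\rm sign}(a_{ij})\,e_j\sin\frac{2\pi\kappa_{ij}t}{\varepsilon}\Big),
\end{equation}
where the $\kappa_{ij}$ are distinct positive integers, and $a_i$, $a_{ij}$ are the entries of the vector $a(x)=-\gamma\mathcal F^{-1}(x)y$, $\gamma>0$. Our first result shows that this feedback needs neither uniform Lipschitz constants nor bounds on third-order terms.

\begin{theorem}\label{t1}
Let Assumption~\ref{as} hold with $\beta>\beta_*$. Let $f_0$ be continuous, locally Lipschitz in $x$, and bounded on each set $\R^+\times D_R$. Suppose that $0<\rho\le\delta$ and $\gamma>\lambda>G/\rho$, where $G$ is the supremum of $\|Pf_0\|$ on $\R^+\times D_{\delta+1}$. Then there is an $\bar\varepsilon>0$ such that, for all $\varepsilon\in(0,\bar\varepsilon]$ and $x^0\in D_\delta$, the $\pi_\varepsilon$-solution of~\eqref{sys},~\eqref{cont} exists for $t\ge0$ and
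$$
\|y(t)\|\le\|y^0\|e^{-\lambda(t-\varepsilon)}+\rho .
$$
If $f_0=0$, then moreover $\|y(t)\|\le C\sqrt{\|y^0\|}\,e^{-\lambda t/2}$ and $\J(\sigma)\le C\sqrt\sigma$ for $\sigma\le\delta$, with $C$ independent of $x^0$ and $\sigma$.
\end{theorem}

For $1/2<\beta\le\beta_*$, exponential stabilization remains possible with other controls. Denote
\begin{equation}\label{mu}
\mu=\frac{\beta^2}{1-\beta+\beta^2},\qquad \psi(\sigma)=\sigma^\mu\ln^{10}(2+1/\sigma),\quad\psi(0)=0 .
\end{equation}

\begin{theorem}\label{t2}
Let $f_0=0$, and let Assumption~\ref{as} hold with $1/2<\beta\le\beta_*$. For any $\delta,\varepsilon>0$, there exist $C,\lambda>0$ and a feedback $v(t,x)$, $\varepsilon$-periodic in $t$ and possibly discontinuous, such that $|v(t,x)|\le C\psi(\|y\|)$ and every $\pi_\varepsilon$-solution with $x^0\in D_\delta$ satisfies
$$
\|y(t)\|\le C\psi(\|y^0\|)e^{-\lambda t}\quad\text{for }t\ge0 .
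$$
Furthermore, $\J(\sigma)\le C\psi(\sigma)$ for $\sigma\le\delta$.
\end{theorem}

\subsection{Lower bounds}
The next theorem shows that neither the ranges of $\beta$ nor the exponent $\mu$ can be improved.

\begin{theorem}\label{t3}
In each of the following cases, there is a driftless $C^\infty$ system with $m=2$, $n_1=3$, $n_2\le2$, $S_1=\{1,2\}$, $S_2=\{(1,2)\}$ that satisfies Assumption~\ref{as} with the given $\beta$ and has the stated property.
\begin{itemize}
\item[(a)] For $1/2<\beta<\beta_*$: $\;\J(\sigma)\ge\sigma^\mu/\ln(1/\sigma)$ for all small $\sigma>0$.
\item[(b)] For $0<\beta\le\beta_*$: for all $\varepsilon$, $\gamma$, $\kappa_{12}$ and each integer $j\ge1$, the closed-loop system~\eqref{sys},~\eqref{cont} has an $\varepsilon$-periodic $\pi_\varepsilon$-solution with $\|y(0)\|=4^{-j}\pi\kappa_{12}/(\varepsilon\gamma)$.
\item[(c)] For $0<\beta\le1/2$: the system is real analytic and $\J(\sigma)=\infty$ for all $\sigma>0$. If $\beta<1/2$, then each $D_\sigma$ contains a point from which $\|y(t)\|\ge\sigma/2$ for all controls and all $t\ge0$.
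\end{itemize}
\end{theorem}

The nonholonomic integrator, supplemented with $\dot z=0$, satisfies Assumption~\ref{as} for all $\beta$ and has $\J(\sigma)\ge\sqrt\sigma$. Since $\mu=1/2$ at $\beta=\beta_*$, we obtain the solution of Problem~1.

\begin{corollary}
For $1/2<\beta\le1$,
$$
\mu^*(\beta)=\min\Big\{\frac12,\ \frac{\beta^2}{1-\beta+\beta^2}\Big\}.
$$
For $\beta\le1/2$, Assumption~\ref{as} does not imply that the cost is finite.
\end{corollary}

\begin{remark}
In case (b), fix $\delta$, $\gamma$, and $\kappa_{12}$. For every small $\varepsilon$, one of the periodic solutions has $\delta/4\le\|y(0)\|<\delta$, so even practical stabilization fails. Hence the statement of~\cite[Theorem~1]{GZ20} requires a uniformity hypothesis beyond A1--A4, such as the bounds used in its proof. By (c), no change of the controller can replace such a hypothesis.
\end{remark}

\begin{remark}
In the leader-following problem of~\cite{GZ20}, $z$ is the state of the leader and $y$ is the tracking error. Theorem~\ref{t1} applies if the leader has bounded velocity and the follower satisfies H1--H3 on its whole state space with $\beta>\beta_*$. No bound on the leader's acceleration is then needed.
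\end{remark}

\section{Proof of Theorem~\ref{t1}}
The following conventions are used in this section and the next one, where always $\beta>1/2$. We multiply $f_1,\dots,f_m$ by a smooth compactly supported function of $y$ that equals $1$ on $D_{\delta+1}$. Then H2 and H3 hold on all of $\R^n$. Let $M$ bound the norms of $f_i$ and $L_{f_i}g_j$ and the H\"older constants of $f_i$, and let $\omega$ be a bounded nondecreasing modulus of continuity of all $b_{ij}$. The closed-loop trajectories will stay in $D_{\delta+1}$, so they solve the original system. The constants $c,C>0$ and the symbols $O$, $o$ are uniform in the initial point unless stated otherwise.

A \emph{path} is a function $U(t)=\int_0^tu(s)\,ds$, $t\in[0,T]$, and its \emph{length} is $\int_0^T|u|\,dt$. We write $x\cdot U$ for the endpoint of the corresponding trajectory of the driftless system issued from $x$, and $UV$ for concatenation. A vector of $\R^m$ is identified with a straight path, and $\bar U=U(T)$ is the \emph{chord} of $U$. If $U$ has length at most $\ell$, then $x\cdot U=x+\sum_k\bar U_kf_k(x)+O(\ell^{1+\beta})$, so
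\begin{equation}\label{chord}
\|x\cdot U-x\cdot\bar U\|\le C\ell^{1+\beta}.
\end{equation}
The next lemma replaces the Gr\"onwall--Bellman inequality.

\begin{lemma}\label{l1}
Let $\dot x=\sum_ku_kf_k(x)$ and $\dot x'=\sum_ku_kf_k(x')+p(t)$ on $[0,T]$, and put $\Delta=x'-x$. Suppose that
$$
\int_0^T|u|\,dt\le\ell,\qquad \|\Delta(0)\|+\int_0^T\|p\|\,dt\le d,\qquad 4M\ell\le d^{1-\beta},\quad d>0 .
$$
Then $\|\Delta(t)\|\le2d$ on $[0,T]$, and $\big\|\Delta(T)-\Delta(0)-\int_0^Tp\,dt\big\|\le2M\ell d^\beta$.
\end{lemma}
\begin{proof}
As long as $\|\Delta\|\le2d$, the control terms change $\Delta$ by at most $M\ell(2d)^\beta\le2M\ell d^\beta\le d/2$. Hence the value $2d$ is never reached.
\end{proof}

For small $\ell$, the condition $4M\ell\le d^{1-\beta}$ holds whenever $d\ge\ell^2$.

We now prove a projected commutator formula. The dyadic subdivision used here goes back to Young's theory of integration~\cite{Y36}; see~\cite{ST22} for related arguments in several variables.

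\begin{lemma}\label{l2}
Let $q=1+\beta+\beta^2>2$, that is, $\beta>\beta_*$. For $x^0\in\R^n$, put $\mathcal A(U)=\frac12\sum_{i,j}b_{ij}(x^0)\int U_i\,dU_j$. If $\ell$ is small, then every closed path $U$ of length at most $\ell$ satisfies
$$
\|P(x^0\cdot U-x^0)-\mathcal A(U)\|\le C\ell^2\omega(2M\ell)+C\ell^q .
$$
\end{lemma}
\begin{proof}
For an arbitrary path, define $E(x,U)=P(x\cdot U-x\cdot\bar U)-\mathcal A(U)$. If $W_1VW_2$ has length at most $\ell$, then
\begin{equation}\label{repl}
E(x,W_1VW_2)=E(x,W_1\bar VW_2)+E(x\cdot W_1,V)+O(\ell^q).
\end{equation}
Indeed, $\mathcal A(W_1VW_2)-\mathcal A(W_1\bar VW_2)=\mathcal A(V)$. The points $x\cdot W_1V$ and $x\cdot W_1\bar V$ are $C\ell^{1+\beta}$-close by~\eqref{chord}. By Lemma~\ref{l1}, their difference changes by $O(\ell\cdot\ell^{\beta(1+\beta)})$ along $W_2$.

Consider first a path $(2v)(2w)$ of length at most $\ell$ formed by two segments, and put $s=v+w$. Applying~\eqref{repl} to the consecutive pairs in the list $vvww$, $vsw$, $vwvw$, $svw$, $ss$, we get
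$$
E\big(x,(2v)(2w)\big)=E(x\cdot v,vw)-E(x\cdot v,wv)+E(x,vw)+E(x\cdot s,vw)+O(\ell^q).
$$
After $k$ iterations, there are $4^k$ terms. They correspond to two-segment paths of length at most $2^{-k}\ell$ issued from points within distance $M\ell$ of $x$. The accumulated error is at most $C\ell^q\sum_{i\ge0}4^i2^{-iq}=O(\ell^q)$, because $q>2$. Taylor's formula gives
$$
x'\cdot vw-x'\cdot(v+w)=\tfrac12\sum_{i,j}v_iw_j[f_i,f_j](x')+o\big((|v|+|w|)^2\big),
$$
uniformly for $x'$ in a compact set. Letting $k\to\infty$ with $x$ fixed, we conclude that every two-segment path $V$ of length at most $\ell$ satisfies
\begin{equation}\label{tri}
\|E(x,V)\|\le\ell^2\omega(\|x-x^0\|+M\ell)+C\ell^q .
\end{equation}

Now split a general path as $U=U'U''$, with parts of equal length. By~\eqref{repl},
$$
E(x,U)=E(x,U')+E(x\cdot U',U'')+E(x,\bar U'\bar U'')+O(\ell^q).
$$
We start from $x=x^0$ and iterate in the first two terms. After $k$ iterations, the $2^k$ remaining terms are each $O((2^{-k}\ell)^{1+\beta})$ by~\eqref{chord}, so their sum tends to $0$. By~\eqref{tri}, all other terms add up to at most $\sum_{i\ge0}2^i\big(4^{-i}\ell^2\omega(2M\ell)+C2^{-iq}\ell^q\big)$.
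\end{proof}

We turn to the closed-loop system. Let $x^0\in D_\delta$, and let $M_0$ be the supremum of $\|f_0\|$ on $\R^+\times D_{\delta+1}$. On $[0,\varepsilon]$, the second sum in~\eqref{cont} generates a closed path $U$. The orthogonality of trigonometric functions gives
$$
\mathcal A(U)=\varepsilon\sum_{(i,j)\in S_2}a_{ij}(x^0)b_{ij}(x^0).
$$
We treat $p(t)=f_0(t,x(t))+\sum_{i\in S_1}a_i(x^0)f_i(x(t))$ as a perturbation. Put $d=C_1\varepsilon(\|y^0\|+M_0)$; the case $d=0$ is trivial. By H1, for a suitable $C_1$ and small $\varepsilon$, the length of $U$ is at most $\sqrt d$, $\int_0^\varepsilon\|p\|\,dt\le d$, and
\begin{equation}\label{inter}
\|x(t)-x^0\|\le C\sqrt d<1\quad\text{for }t\in[0,\varepsilon].
\end{equation}
Lemmas~\ref{l1} and~\ref{l2} with $\ell=\sqrt d$, together with H3, yield
$$
y(\varepsilon)=y^0+\varepsilon\mathcal F(x^0)a(x^0)+\int_0^\varepsilon Pf_0\,dt+o(d)\quad\text{as }\varepsilon\to0 .
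$$
Fix $\rho'\in(G/\lambda,\rho)$, or take $\rho'=0$ if $f_0=0$. Since $\mathcal Fa=-\gamma y$, for small $\varepsilon$ we have
$$
\|y(\varepsilon)\|\le(1-\varepsilon\lambda)\|y^0\|+\varepsilon\lambda\rho'\le\delta .
$$
By induction, $\|y(j\varepsilon)\|\le\|y^0\|e^{-\lambda j\varepsilon}+\rho'$. Both estimates for $\|y(t)\|$ now follow from~\eqref{inter}. If $f_0=0$, the integral of $|u|$ over $[j\varepsilon,(j+1)\varepsilon]$ is at most $C\sqrt{\|y(j\varepsilon)\|}$. Summing over $j$ for a fixed $\varepsilon$ gives $\J(\sigma)\le C\sqrt\sigma$. \qed

\section{Proof of Theorem~\ref{t2}}
For $\beta\le\beta_*$, a single small loop need not move $y$ in the direction of the bracket. We show that a long random sequence of loops does so on average. The discrepancy will be written as a sum of terms $F\circ T-F$, where $T$ is the endpoint map of a loop. Each such term is averaged out by occasionally repeating $T$ a random number of times.

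\subsection{Mollification}
Let $\eta_r$ be a standard mollifier supported in the ball of radius $r\le1$, and write $g^r=g*\eta_r$. Then $\|f_k^r-f_k\|\le Mr^\beta$ and $\|\partial f_k^r/\partial x\|\le Cr^{\beta-1}$, and the H\"older constant of $f_k^r$ is at most $M$. We need a commutator estimate of the type used in~\cite{DL89,CET94}.

\begin{lemma}\label{l3}
We have $\|L_{f_i}g_j^r-(L_{f_i}g_j)*\eta_r\|\le Cr^{2\beta-1}$. Consequently,
$$
\|L_{f_i}g_j^r\|\le C,\qquad
\|L_{f_i}g_j^r(x)-L_{f_i}g_j^r(x')\|\le C\big(\|x-x'\|/r+r^{2\beta-1}\big).
$$
\end{lemma}
\begin{proof}
At a point $x$, the first difference equals $\sum_{p=1}^n\int\varphi_p(x')\,\partial_pg_j(x')\,dx'$, where $\varphi_p(x')=\eta_r(x-x')\big(f_{i,p}(x)-f_{i,p}(x')\big)$. The function $\varphi_p$ is supported in a ball of radius $r$ and has H\"older constant $[\varphi_p]_\beta\le Cr^{-n}$. For $\beta>1/2$ and $\varphi(t_0)=0$, Young's inequality~\cite{Y36} states that
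$$
\Big\|\int_{t_0}^{t_1}\varphi\,dg\Big\|\le C_\beta[\varphi]_\beta[g]_\beta(t_1-t_0)^{2\beta}.
$$
So each line parallel to the $p$-th axis contributes at most $Cr^{2\beta-n}$, and the lines meeting the support have a cross-section of measure $Cr^{n-1}$. The other two estimates follow from $\|L_{f_i}g_j\|\le M$.
\end{proof}

\subsection{A random sequence of loops}
Fix two distinct indices, denoted by $1$ and $2$, and a small $\ell>0$. For $\xi=(s,t)\in[0,\ell]^2$, put
$$
\Phi_{s,t}x=x\cdot(se_1)(te_2),\qquad \Psi_{s,t}x=x\cdot(te_2)(se_1),\qquad T_{s,t}=\Psi_{s,t}^{-1}\circ\Phi_{s,t},
$$
and let $Q=T_{\ell,\ell}$. We call $T_{s,t}$ a \emph{rectangle}. It is the endpoint map of a closed path of length at most $4\ell$. By~\eqref{chord} and the boundedness of $L_{f_i}g_j$, every rectangle $T$ satisfies
\begin{equation}\label{rect}
\|Tx-x\|\le C\ell^{1+\beta},\qquad \|P(Tx-x)\|\le C\ell^2 .
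\end{equation}
We use four \emph{families} $T_\xi$ of rectangles: $T_{s,t}$, $T_{s,\ell}$, $T_{\ell,t}$, and the constant family $Q$. The symbol $\E_\xi$ denotes the average over $\xi\in[0,\ell]^2$.

Put $\Lambda=\ln(1/\ell)$, $K=\lceil\Lambda^2\rceil$, and $r_0=\ell^{\beta/(1-\beta)}$. Since $1/2<\beta<2/3$, we have $\ell^2<r_0<\ell$. The \emph{scales} are the numbers $r_0,r_0/2,\dots,\hat r$, where $\hat r\in(\ell^2/2,\ell^2]$. There are $O(\Lambda)$ of them. For each scale $r$, define
$$
k_r=\big\lceil K^3(1+r^\beta/\ell)\big\rceil,\qquad N_r=K^4k_r,
$$
and let $N=N_{r_0}$. If $\ell$ is small, then at all scales $r^{2\beta-1}\le1/K$ and
\begin{equation}\label{slack}
N_r\ell\,(r/K)^{\beta-1}\le CK^8(\ell+r^\beta)r^{\beta-1}\le CK^8\ell^{2\beta-1}\le1/K .
\end{equation}

A random \emph{move} $W$ is defined as follows. Each pair consisting of a family $T_\xi$ and a scale $r$ is selected with probability $1/(Kk_r)$. In that case, we choose $\xi\in[0,\ell]^2$ and $i\in\{0,\dots,k_r-1\}$ uniformly and independently, and set $W=(T_\xi)^i$. Such moves are called \emph{auxiliary}. With the remaining probability, $W=Q$.

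The probability of an auxiliary move and the expected number of rectangles contributed by auxiliary moves are both $O(\Lambda/K)=o(1)$ as $\ell\to0$. In particular, a move contains at most $2$ rectangles on average. Take independent moves $W_1,\dots,W_N$, and put
$$
x_0=x^0,\qquad x_\tau=W_\tau x_{\tau-1},\qquad \langle F\rangle=\frac1N\sum_{\tau=1}^N\E F(x_\tau).
$$

The next lemma uses the principle that slow growth of entropy forces approximate invariance, which is familiar from random walks on groups~\cite{KV83}.

\begin{lemma}\label{l4}
Let $T_\xi$ be one of the four families, let $r$ be a scale, and put $k=k_r$. Suppose that $F_\xi(x)$ is continuous in $(\xi,x)$ and that, with $R_\xi=F_\xi\circ T_\xi-F_\xi$, for all $\xi,x,x'$,
\begin{gather}
\|R_\xi(x)\|\le C,\qquad \|R_\xi(x)-R_\xi(x')\|\le C\big(\|x-x'\|/r+1/K\big),\label{c1}\\
\|F_\xi(T_\xi^kx)-F_\xi(x)\|\le Ck/K.\label{c2}
\end{gather}
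Then $\E_\xi\langle R_\xi\rangle=O(1/K)$, uniformly in $r$.
\end{lemma}
\begin{proof}
Split $\{1,\dots,N\}$ into blocks of consecutive integers with lengths between $N_r$ and $2N_r$. It suffices to estimate the average over one block, conditionally on the state $x$ preceding it. We number the steps of this block by $\tau=1,\dots,N'$.

Put $d=r/K$. Let $\tilde x_0$ be uniformly distributed in the ball of radius $d$ about $x$, independently of the moves. Define $\tilde x_\tau$ by applying the same controls to the mollified fields $f_j^d$. The total length $L$ of these controls satisfies $\E L\le8N'\ell$. By~\eqref{slack} and Markov's inequality, $4ML\le d^{1-\beta}$ outside an event of probability $O(1/K)$. When this inequality holds, the perturbation caused by mollification has integral at most $MLd^\beta\le d$, and Lemma~\ref{l1} gives $\|\tilde x_\tau-x_\tau\|\le4d$. Hence, by~\eqref{c1},
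\begin{equation}\label{e1}
\E R_\xi(x_\tau)=\int R_\xi\,\phi_\tau\,dx+O(1/K),
\end{equation}
where $\phi_\tau$ is the density of $\tilde x_\tau$.

Let $\phi_\tau^\xi$ be the conditional density of $\tilde x_\tau$, given that the $\tau$-th move selects our family, the scale $r$, and the parameter $\xi$. All these densities are bounded and compactly supported, so the entropies $\mathcal H_\tau=-\int\phi_\tau\ln\phi_\tau\,dx$ are finite. By Liouville's formula, the logarithm of the Jacobian of a mollified rectangle is $O(\ell d^{\beta-1})$. Therefore the conditional entropy of $\tilde x_\tau$, given all choices made in the $\tau$-th move, is at least $\mathcal H_{\tau-1}-C\ell d^{\beta-1}$. By concavity, this remains true if we do not condition on the number $i$ of repetitions.

The difference between $\mathcal H_\tau$ and the latter conditional entropy is the mean relative entropy of the conditional densities with respect to $\phi_\tau$. We keep only the contribution of our family and scale, and apply Pinsker's inequality $\int\phi'\ln(\phi'/\phi)\,dx\ge\frac12\|\phi'-\phi\|_{L^1}^2$. This gives
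$$
\frac1{2Kk}\,\E_\xi\|\phi_\tau^\xi-\phi_\tau\|_{L^1}^2\le\mathcal H_\tau-\mathcal H_{\tau-1}+C\ell d^{\beta-1}.
$$
We have $\mathcal H_0\ge-C\Lambda$. Also $\mathcal H_{N'}\le C\Lambda$, because $\phi_{N'}$ is supported in a ball of radius $d+4MN'k_{r_0}\ell\le\ell^{-C}$. Summing over $\tau$ and using~\eqref{slack} and the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{e2}
\frac1{N'}\sum_{\tau=1}^{N'}\E_\xi\|\phi_\tau^\xi-\phi_\tau\|_{L^1}\le\Big(\frac{C\Lambda Kk}{N'}\Big)^{1/2}=O(1/K).
\end{equation}

Finally, for $i<k$, the map $T_\xi^i$ differs from its mollified version by at most $2d$, by Lemma~\ref{l1} and~\eqref{slack}. Thus
$$
\int R_\xi\,\phi_\tau^\xi\,dx=\frac1k\,\E\sum_{i=0}^{k-1}R_\xi(T_\xi^i\tilde x_{\tau-1})+O(1/K)=O(1/K),
$$
since the sum telescopes and~\eqref{c2} applies. Together with~\eqref{e1} and~\eqref{e2}, this proves the lemma.
\end{proof}

\begin{lemma}\label{l5}
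As $\ell\to0$, $\;\E P(x_N-x^0)=N\ell^2\big(b_{12}(x^0)+o(1)\big)$.
\end{lemma}
\begin{proof}
We write compositions as products, and write $F_\xi\approx F'_\xi$ if $\E_\xi\langle F_\xi-F'_\xi\rangle=o(1)$. Put $\hat g_j=g_j^{\hat r}$, so that $\|\hat g_j-g_j\|\le M\ell^{2\beta}=o(\ell)$. Let $T_\xi$ be any of the four families, and let $\Theta_\xi$ be any of the maps $\Psi_{s,t}$, $\Psi_{s,\ell}$, $\Psi_{\ell,t}$, $\Psi_{0,t}$. We claim that
\begin{equation}\label{inv}
\ell^{-1}\hat g_j\Theta_\xi T_\xi\approx\ell^{-1}\hat g_j\Theta_\xi,\qquad
(L_{f_2}\hat g_1)\Theta_\xi T_\xi\approx(L_{f_2}\hat g_1)\Theta_\xi .
\end{equation}
By Lemma~\ref{l1} and~\eqref{slack}, two trajectories issued from $x$ and $x'$ along the same path of length at most $6\ell$ stay within distance $2(\|x-x'\|+r/K)$, for any scale $r$. This fact and Lemma~\ref{l3} show that $F_\xi=(L_{f_2}\hat g_1)\Theta_\xi$ satisfies~\eqref{c1} at the scale $\hat r$. It satisfies~\eqref{c2} because it is bounded. So Lemma~\ref{l4} gives the second relation in~\eqref{inv}.

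For the first relation, decompose
$$
\hat g_j=g_j^{r_0}+\sum_{r>\hat r}\big(g_j^{r/2}-g_j^r\big),
$$
where the sum runs over the scales. Let $\Gamma$ be one of the terms, let $r$ be its scale ($r=r_0$ for the first term), and put $F_\xi=\ell^{-1}\Gamma\Theta_\xi$. Both $\Gamma(\Theta_\xi T_\xi x)-\Gamma(x)$ and $\Gamma(\Theta_\xi x)-\Gamma(x)$ are integrals of the form $\sum_i\int L_{f_i}\Gamma\,dU_i$ along trajectories issued from $x$, with paths of length at most $6\ell$. Hence~\eqref{c1} follows from Lemma~\ref{l3} as before.

If $\Gamma=g_j^{r/2}-g_j^r$, then $\|F_\xi\|\le Cr^\beta/\ell$, which gives~\eqref{c2}. If $\Gamma=g_j^{r_0}$ and $k=k_{r_0}$, then~\eqref{rect}, Lemma~\ref{l1}, and the H\"older bound imply
$$
\|F_\xi(T_\xi^kx)-F_\xi(x)\|\le C\ell^{-1}(k\ell^{1+\beta})^\beta
=Ck\Big(\frac{r_0^\beta}{k\ell}\Big)^{1-\beta}\le CkK^{-3(1-\beta)}\le Ck/K .
$$
This is the step that determines $r_0$, and hence the exponent $\mu$. By Lemma~\ref{l4}, all terms together contribute $O(\Lambda/K)=o(1)$, and~\eqref{inv} is proved.

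Integrating $\dot y$ along the four sides of the square $Q$, we get the exact identity
$$
\ell^{-2}P(Q-{\rm id})=\ell^{-1}\E_\xi\big(g_1\Phi_{s,0}+g_2\Phi_{\ell,t}-g_1\Psi_{s,\ell}Q-g_2\Psi_{0,t}Q\big).
$$
Replace $g_j$ by $\hat g_j$, and use~\eqref{inv} together with $\Phi_{s,t}=\Psi_{s,t}T_{s,t}$. This gives
\begin{align*}
\ell^{-2}P(Q-{\rm id})
&\approx\ell^{-1}\big(\hat g_2\Psi_{\ell,t}-\hat g_2\Psi_{0,t}\big)-\ell^{-1}\big(\hat g_1\Phi_{s,\ell}-\hat g_1\Phi_{s,0}\big)\\
&\approx(L_{f_1}\hat g_2)\Psi_{s,t}-(L_{f_2}\hat g_1)\Phi_{s,t}\\
&\approx(L_{f_1}\hat g_2-L_{f_2}\hat g_1)\Psi_{s,t}.
\end{align*}
The second step is exact after averaging in $\xi$, since $\partial_s\Psi_{s,t}=f_1\Psi_{s,t}$ and $\partial_t\Phi_{s,t}=f_2\Phi_{s,t}$. By Lemma~\ref{l3} and H2, the last expression equals $b_{12}+o(1)$ uniformly on $\R^n$. Moreover, $\E\|x_\tau-x^0\|\le CN\ell\to0$ by~\eqref{slack}. Therefore
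$$
\langle P(Q-{\rm id})\rangle=\ell^2\big(b_{12}(x^0)+o(1)\big).
$$
The move $W_{\tau+1}$ is independent of $x_\tau$, and by~\eqref{rect} auxiliary moves contribute $o(\ell^2)$ in expectation. So $\E P(x_{\tau+1}-x_\tau)=\E P(Qx_\tau-x_\tau)+o(\ell^2)$. We sum over $\tau=0,\dots,N-1$; the shift of the index range costs $O(\ell^2)=o(N\ell^2)$.
\end{proof}

\subsection{Construction of the feedback}
Since $\beta\le\beta_*$, we have $r_0^\beta\ge\ell$, and thus $N\ell\asymp\Lambda^{14}\ell^{\beta^2/(1-\beta)}$. Every small $\sigma>0$ can be written as $\sigma=\Lambda^{14}\ell^{1+\beta^2/(1-\beta)}$ with a small $\ell$. Using $\mu>1/3$, we find
\begin{equation}\label{size}
N\ell^2\asymp\sigma,\qquad N\ell\asymp\sigma^\mu\Lambda^{14(1-\mu)}\le C\psi(\sigma).
\end{equation}
We claim that, for all small $\sigma$, all $x^0\in D_\delta$, and all unit vectors $\nu\in\R^{n_1}$, there is a polygonal path $U$ of length at most $C\psi(\sigma)$ such that
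\begin{equation}\label{cone}
\nu^\top P(x^0\cdot U-x^0)\ge c\sigma,\qquad \|P(x^0\cdot U-x^0)\|\le C\sigma .
\end{equation}
By H1, there is a $c_0>0$, independent of $x^0$ and $\nu$, such that some column of $\mathcal F(x^0)$ has scalar product with $\nu$ at least $c_0$ in absolute value. If this column is $g_i(x^0)$, we take $U=\pm\sigma e_i$.

Otherwise, after relabeling the indices, $\nu^\top b_{12}(x^0)\ge c_0$. Let $Z$ be the total number of rectangles in $W_1,\dots,W_N$. Each move contains at most $k_{r_0}=N/K^4$ of them, so $\E Z\le2N$ and ${\rm Var}\,Z\le2N^2/K^4$. By the Chebyshev and Cauchy--Schwarz inequalities, $\E(Z\,\mathbf 1_{Z>3N})=o(N)$. Since $\|P(x_N-x^0)\|\le CZ\ell^2$, Lemma~\ref{l5} provides an outcome with
$$
Z\le3N,\qquad \nu^\top P(x_N-x^0)\ge c_0N\ell^2/2 .
$$
In view of~\eqref{size}, its path has the required properties.

For $x\in D_\delta$ with $y\ne0$, apply~\eqref{cone} with $\nu=-y/\|y\|$ and $\sigma=c_1\|y\|$, where $c_1>0$ is a small constant. The trajectory stays in $D_{\delta+1}$, and
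$$
\|P(x\cdot U)\|^2\le(1-2cc_1+C^2c_1^2)\|y\|^2\le(1-cc_1)\|y\|^2 .
$$
Let $v(\cdot,x)$ traverse $U$ at constant speed in time $\varepsilon$, and extend it periodically. Put $v=0$ at all other points. Then $|v|\le C\psi(\|y\|)$, where $C$ now depends on $\varepsilon$, and $\|y(j\varepsilon)\|$ decays geometrically. On $[j\varepsilon,(j+1)\varepsilon]$, both $\|y(t)\|$ and the integral of $|u|$ are at most $C\psi(\|y(j\varepsilon)\|)$. The assertions follow from the inequality $\psi(s\sigma)\le Cs^{\mu/2}\psi(\sigma)$, valid for $0\le s\le1$. \qed

\section{Examples}
This section proves Theorem~\ref{t3}. We write $y=(w,y_3)$ with $w\in\R^2$. All examples have the form
\begin{equation}\label{ex}
\dot w=u,\qquad \dot y_3=\theta(w,z)^\top u,\qquad \dot z=h(w,z)u,\qquad u\in\R^2 .
\end{equation}
For such systems,
$$
\mathcal F=\begin{pmatrix}1&0&0\\0&1&0\\ \theta_1&\theta_2&b\end{pmatrix},\qquad b=L_{f_1}\theta_2-L_{f_2}\theta_1 .
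$$
So Assumption~\ref{as} holds if, on each tube, $\theta$ and $h$ are bounded and $\beta$-H\"older, the $L_{f_i}\theta_k$ are bounded, and $b\ge1/2$ is uniformly continuous. We will use the following observation: a function bounded by $A$ with Lipschitz constant $L$ has H\"older constant at most
\begin{equation}\label{hol}
2A^{1-\beta}L^\beta .
\end{equation}
For a sum of functions with disjoint supports, a common H\"older constant is at most doubled. Put $\ell_j=2^{-j}$, and fix a smooth function $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[3/2,\infty)$.

\subsection{A system with the worst cost exponent}
Let $1/2<\beta<\beta_*$ and $z\in\R^2$. Introduce the symmetric matrices
$$
\Sigma_\ell(w)=\frac{w^\perp w^\top+w(w^\perp)^\top}{2(\|w\|^2+\ell^2)} .
$$
They have norm at most $1$ and Lipschitz constant $O(1/\ell)$. Put $r_j=\ell_j^{\beta^2/(1-\beta)}$ and $z_j=(4j,0)^\top$. For $j\ge j_0$, where $j_0$ is large, choose smooth functions $\chi_j:[0,\infty)\to[0,1]$ such that
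$$
\chi_j=1\ \text{ on }[0,r_j/j],\qquad \chi_j=0\ \text{ on }[r_j,\infty),\qquad |s\chi_j'(s)|\le C/\ln j .
$$
They are obtained by cutting off in the variable $\ln s$. With $X_j(\zeta)=\chi_j(\|\zeta\|)\zeta$, define
$$
\theta=\frac12w^\perp+\sum_{j\ge j_0}X_j\Big(\frac{z-z_j}{\ell_j^\beta}\Big),\qquad
h=\sum_{j\ge j_0}\chi(\|z-z_j\|)\,\ell_j^\beta\,\Sigma_{\ell_j}(w).
$$
These sums are locally finite, and the terms of each sum have disjoint supports. In~\eqref{hol}, we can take $A=\ell_j^\beta$, $L=C\ell_j^{\beta-1}$ for the $j$-th term of $h$, and $A=r_j$, $L=C\ell_j^{-\beta}$ for the $j$-th term of $\theta$. In both cases the H\"older constant is bounded independently of $j$.

On the support of the $j$-th term of $\theta$, the derivative of $\theta$ along~\eqref{ex} is
$$
\dot\theta=\tfrac12u^\perp+\frac{\partial X_j}{\partial\zeta}\,\Sigma_{\ell_j}u,\qquad \frac{\partial X_j}{\partial\zeta}=\chi_jI+O(1/\ln j).
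$$
Outside these supports, $\dot\theta=\frac12u^\perp$. Hence the $L_{f_i}\theta_k$ are bounded. Since $\Sigma_{\ell_j}$ is symmetric, $b=1+O(1/\ln j)$ on the $j$-th support, and $b=1$ elsewhere. Thus $b\ge1/2$, and $b\to1$ as $\|z\|\to\infty$ uniformly in $y$. It follows that $b$ is uniformly continuous on each tube, so Assumption~\ref{as} holds.

Start from $w=0$, $y_3=\sigma$, $z=z_j$, and take any control with $\int_0^\infty|u|\,dt\le r_j/j$. The variable $\zeta=(z-z_j)/\ell_j^\beta$ satisfies $\|\dot\zeta\|\le|u|$, so $\|\zeta\|\le r_j/j$ at all times. Therefore $\theta=\frac12w^\perp+\zeta$ and $\dot\zeta=\Sigma_{\ell_j}(w)u$ along the trajectory. The function $V=y_3-\zeta^\top w$ is then almost conserved:
$$
\dot V=\Big(\frac12w^\perp-\Sigma_{\ell_j}w\Big)^{\!\top}u=\frac{\ell_j^2\,(w^\perp)^\top u}{2(\|w\|^2+\ell_j^2)},\qquad |\dot V|\le\frac{\ell_j}4|u| .
$$
We have $V(0)=\sigma$, and $y(t)\to0$ would imply $V(t)\to0$. This is impossible if $\sigma\ge\sigma_j:=\ell_jr_j/j$. Consequently,
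$$
\J(\sigma)\ge r_j/j=\sigma_j^\mu\,j^{\mu-1}\quad\text{for }\sigma\ge\sigma_j .
$$
For a small $\sigma$, choose $j$ with $\sigma_j\le\sigma<\sigma_{j-1}$. Then $\sigma_j\asymp\sigma$ and $j\asymp\ln(1/\sigma)$, so $\J(\sigma)\ge c\,\sigma^\mu\ln^{\mu-1}(1/\sigma)$. This proves~(a).

\subsection{Periodic solutions of the closed-loop system}
It suffices to take $\beta=\beta_*$, because H3 is inherited by smaller exponents. Let $z\in\R$. Choose $\varphi,X\in C_c^\infty(-1,1)$ such that $\varphi$ is even, $0<\max|\varphi|\le1/(4\pi)$, and $X(\zeta)=\zeta$ for $|\zeta|\le1/2$. Put
$$
Y(s)=\int_{-1}^s\varphi\varphi''\,ds',\qquad
c_\varphi=\pi\Big(\iint_{s^2+t^2\le1}\varphi'(s)^2\,ds\,dt\Big)^{-1}.
$$
With $s_j=w_1/\ell_j$ and $\zeta_j=(z-4j)/\ell_j^{1+\beta}$, define
$$
\theta=\frac12w^\perp+c_\varphi\sum_{j\ge1}\ell_j\begin{pmatrix}\varphi''(s_j)X(\zeta_j)\\ Y(s_j)X'(\zeta_j)\end{pmatrix},\qquad
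h=\Big(0,\ \sum_{j\ge1}\chi(|z-4j|)\,\ell_j^\beta\varphi(s_j)\Big).
$$
On the support of the $j$-th term of $\theta$, we have $\dot s_j=u_1/\ell_j$ and $\dot\zeta_j=\varphi(s_j)u_2/\ell_j$. Hence the $L_{f_i}\theta_k$ are bounded. This term contributes $c_\varphi\varphi\varphi''X'$ to both $L_{f_1}\theta_2$ and $L_{f_2}\theta_1$, so $b\equiv1$. It is bounded by $C\ell_j$ and has Lipschitz constant $C\ell_j^{-\beta}$. By~\eqref{hol}, its H\"older constant is at most $C\ell_j^{1-\beta-\beta^2}=C$. The function $h$ is estimated as in the previous example, and Assumption~\ref{as} follows.

Start from $w=0$, $y_3=-\pi\kappa_{12}\ell_j^2/(\varepsilon\gamma)$, $z=4j$. Then $a_1=a_2=0$ and $a_{12}=-\gamma y_3>0$. Under the control~\eqref{cont}, the point $(s,s')=w/\ell_j$ runs $\kappa_{12}$ times counterclockwise around the circle $(\sin\tau,1-\cos\tau)$, and $d\zeta_j=\varphi(s)\,ds'$. During each turn $|\zeta_j|\le1/2$, and $\zeta_j$ returns to $0$ because $\varphi$ is even. Integration by parts and Green's formula show that the increment of $y_3/\ell_j^2$ per turn is
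\begin{align*}
\pi+c_\varphi\oint\big(\varphi''\zeta_j\,ds+Y\,ds'\big)&=\pi+c_\varphi\oint(Y-\varphi\varphi')\,ds'\\
&=\pi-c_\varphi\iint\varphi'(s)^2\,ds\,ds'=0,
\end{align*}
where the double integral is over the disc bounded by the circle. Thus $x(\varepsilon)=x(0)$, which proves~(b).

\subsection{A system with infinite cost}
Let $0<\beta\le1/2$, $z\in\R$, and $e(z)=\big(\cos(\sinh z),\sin(\sinh z)\big)^\top$. Define
$$
\theta=(\cosh z)^{\beta-1}e(z),\qquad h=(\cosh z)^{-\beta}e(z)^\top .
$$
A direct computation gives
$$
\dot\theta=\Big(e^\perp+(\beta-1)\frac{\tanh z}{\cosh z}\,e\Big)e^\top u .
$$
So the $L_{f_i}\theta_k$ are bounded and $b\equiv1$. For $|z'|\le|z|$, we have
$$
\|e(z)-e(z')\|\le\min\{2,\,|z-z'|\cosh z\}\le2(\cosh z)^\beta|z-z'|^\beta .
$$
Negative powers of $\cosh z$ are bounded and Lipschitz, and $1-\beta\ge\beta$. Hence $\theta$ and $h$ are $\beta$-H\"older, and Assumption~\ref{as} holds.

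Start from $w=0$, $y_3=-\sigma$, $z=z^0>0$. Under any control,
$$
y_3(t)=-\sigma+\int_{z^0}^{z(t)}(\cosh s)^{2\beta-1}\,ds .
$$
If $\beta<1/2$, the integral over $[z^0,\infty)$ is less than $\sigma/2$ for large $z^0$, so $y_3(t)\le-\sigma/2$ for all $t$. If $\beta=1/2$, then $z\ge z^0$ whenever $y_3\ge-\sigma$, and at such times $|\dot y_3|\le(\cosh z^0)^{-1/2}|u|$. Hence $J(x^0)\ge\sigma\sqrt{\cosh z^0}$, which is unbounded in $z^0$. This proves~(c) and completes the proof of Theorem~\ref{t3}. \qed

\section{Conclusions}
Under a uniform projected rank condition, the cost of partial stabilization depends on the uniform regularity of the vector fields as well as on the length of the brackets. Within the class of Assumption~\ref{as}, sinusoidal controls attain the optimal order for $\beta>\beta_*$. For $1/2<\beta<\beta_*$, the square-root bound can fail for all controls, and the optimal exponent is $\beta^2/(1-\beta+\beta^2)$. We have not determined the exact logarithmic factor for $1/2<\beta\le\beta_*$, and the feedback of Theorem~\ref{t2} is obtained by an existence argument. An explicit continuous feedback with the same exponent, and the corresponding exponents for longer brackets, remain to be found.

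\end{document}
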